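# The Sharp Cost of a Large Regularization Parameter in Strongly Monotone Ky Fan Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a Ky Fan inequality that is strongly monotone with modulus $\tau$ and of Lipschitz type with constants $L_1,L_2$. Muu and Quoc proved that the iterates of its regularized mapping $S_\rho$ converge linearly when $L_1<\tau$ and $\rho\le 1/(2L_2)$. We determine what the same mapping can achieve when $\rho$ is large. Fix the constants, with $\tau<2\sqrt{L_1L_2}$, and put
$$\gamma=\frac{\pi}{2\arcsin\big(\tau/(2\sqrt{L_1L_2})\big)}.$$
Suppose that a deterministic method uses only values of the bifunction and of the mappings $S_{\rho'}$ with $\rho'\ge\rho$. We show that, in the worst case over problems in Hilbert space, it needs $\rho^{\gamma}\ln(1/\varepsilon)$ evaluations, up to powers of $\ln\rho$, to reduce the error by a factor $\varepsilon$. An averaging algorithm with power-law memory attains this bound, again up to powers of $\ln\rho$, without smoothness assumptions. For strongly monotone mixed variational inequalities with a Lipschitz operator, the exponent is at most 1.

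**Keywords** Ky Fan inequality · Lipschitz-type condition · Regularization parameter · Lower complexity bound · Linear convergence · Fractional difference

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. For $f:C\times C\to\mathbb R$, the Ky Fan inequality [1], or equilibrium problem [2], is

$$\text{(P)}\qquad\text{Find }x^*\in C\text{ with }f(x^*,y)\ge0\text{ for every }y\in C.$$

Under the usual convexity assumptions, its solutions are the fixed points of

$$S_\rho(x):=\operatorname*{argmin}_{y\in C}\{\rho f(x,y)+\tfrac12\|y-x\|^2\},\tag{1}$$

whatever the value of $\rho>0$. Mastroeni [3] studied the iteration $x^{k+1}=S_\rho(x^k)$ for $\tau$-strongly monotone bifunctions satisfying a Lipschitz-type condition with constants $L_1,L_2$. Muu and Quoc [4] showed that each step multiplies the squared error by at most $1-2\rho(\tau-L_1)$, provided that $\rho\le1/(2L_2)$. Later results on this mapping are surveyed in [5].

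The plain iteration needs some bound on $\rho$. The fixed point characterization does not, so one may hope to remove the bound by damping, inertia or a line search. For variational inequalities this succeeds: Fukushima's descent method [6] works for every $\rho$, and Hough [7] has proved convergence of the damped iteration on compact sets even without the quadratic term in (1). Extensions of the descent method to (P) impose a monotonicity condition on the derivatives of $f$ [8, 9]. The line search method of [10] allows any $\rho$, but it uses subgradients of $f$ as well.

In this paper we find the cost of removing the bound under strong monotonicity and the Lipschitz-type condition alone. For fixed constants with $\tau<2\sqrt{L_1L_2}$ and for large $\rho$, the best deterministic method based on $S_\rho$ needs $\rho^\gamma\ln(1/\varepsilon)$ evaluations in the worst case, up to powers of $\ln\rho$. For example, if $L_1=\tau/2$ and $L_2=2\tau$, then [4] gives the factor $3/4$ at $\rho=1/(4\tau)$, whereas for large $\rho$ the cost grows like $\rho^3$. If $L_2=50\tau$ instead, the exponent exceeds 15. We know of no earlier published lower bound for this problem.

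Several of our tools are borrowed. The lower bound uses the chain and rotation argument of Nemirovsky [11]; see [12] for chain constructions in games. The closest example we know is that of Vasin and Gasnikov [13], who slow down gradient methods with a fixed affine oracle that has a relative error. Our oracle is also affine, but it is exact. The upper bound uses Young's point deletion argument [14] and the comparison of area with Dirichlet energy from the Plateau problem [15]. The weights of our algorithm are damped fractional differences [16], suggested by the sector criterion for linear fractional systems [17]. Their analysis follows the frequency-domain approach of [18, 19]. The link between the two bounds is a sharp estimate for the circulation of a Lipschitz-type bifunction around a triangle.

Section 2 states the main theorem, and Sect. 3 proves the lower bound. The circulation estimate is established in Sect. 4 and used in Sect. 5 to analyze the algorithm. Section 6 treats variational inequalities.

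## 2 The Main Result

Fix positive numbers $\tau,L_1,L_2$ with $\tau<L:=2\sqrt{L_1L_2}$, and set
$$\vartheta:=\arcsin(\tau/L),\qquad J:=L\cos\vartheta,\qquad \gamma:=\pi/(2\vartheta).$$
Note that $\gamma\ge L/\tau>1$.

**Assumption A** Problem (P) has a solution $x^*$, each $f(x,\cdot)$ is convex and lower semicontinuous on $C$, and for all $x,y,z\in C$,

$$f(x,y)+f(y,x)\le-\tau\|x-y\|^2,\tag{2}$$

$$f(x,z)\le f(x,y)+f(y,z)+L_1\|x-y\|^2+L_2\|y-z\|^2.\tag{3}$$

These conditions imply that $f(x,x)=0$ and that $x^*$ is unique.

**Definition 2.1** A *$\rho$-method* is a deterministic procedure that knows $\mathcal H$, $C$, $\tau$, $L_1$, $L_2$ and a starting point $u^0\in C$. At each *call* it chooses $x,y\in C$ and $\rho'\ge\rho$, as arbitrary functions of the previous answers, and receives $S_{\rho'}(x)$ and $f(x,y)$. We denote by $N(\rho,\varepsilon)$ the least $N$ such that some $\rho$-method, on every problem satisfying Assumption A, makes at most $N$ calls and returns a point $u$ with
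$$\|u-x^*\|\le\varepsilon\|u^0-x^*\|.$$

This covers relaxed, inertial and Anderson-type versions of the iteration in [4], as well as line searches on the regularized gap function. It excludes methods that decrease the parameter below $\rho$ or evaluate subgradients.

**Theorem 2.1** *There are positive constants $c,c',\gamma',\rho_0$, depending only on $\tau,L_1,L_2$, such that for all $\rho\ge\rho_0$ and $0<\varepsilon\le1/2$,*

$$c\,\frac{\rho^\gamma}{(\ln\rho)^{3\gamma}}\,\ln\frac1\varepsilon\ \le\ N(\rho,\varepsilon)\ \le\ c'\rho^\gamma(\ln\rho)^{\gamma'}\ln\frac1\varepsilon.\tag{4}$$

*The lower bound already holds for $C=\mathcal H=\ell^2(\mathbb Z)$ and continuous bifunctions for which each $f(x,\cdot)$ has a Lipschitz gradient. The upper bound is achieved by a method that evaluates only $S_\rho$.*

Unless stated otherwise, constants $c,c_1,\dots$ and those implied by $O(\cdot)$ depend only on $\tau,L_1,L_2$. The same holds for the threshold implicit in "$\rho$ is large". We always take $\rho$ large, in particular $\rho\tau\ge1$, and write
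$$\delta:=1/\ln\rho.$$

For a square-summable sequence $v=(v^t)$ and $|\zeta|=1$, put $\hat v(\zeta)=\sum_tv^t\zeta^t$. If the terms lie in $\mathcal H$, the transform takes values in its complexification. We write $\xi:=|1-\zeta|$ and denote the mean over the unit circle by $\oint$. Parseval's identity reads $\|v\|_2^2=\oint\|\hat v\|^2$.

## 3 The Lower Bound

The following lemma produces bifunctions with $S_\rho(x)=x-\rho B(x-x^*)$, where the operator $B$ may be far from monotone.

**Lemma 3.1** *Let $A,B$ be bounded linear operators on $\mathcal H$ and let $a>0$. Suppose that, for all $e\in\mathcal H$,*

$$\langle Ae,e\rangle\ge(\tau+a)\|e\|^2,\qquad(\|A\|+a)^2\le4L_1(L_2-a/2),\tag{5}$$

$$a\rho\,\langle(A-B)e,Be\rangle\ge\|(A-B)e\|^2.\tag{6}$$

*Given $x^*\in\mathcal H$, write $e=x-x^*$ and $g=(B-A)e$, and define*
$$f(x,y):=\langle Ae,y-x\rangle+\max_{0\le t\le1}\Big\{t\langle g,y-x\rangle-\frac{t^2}{2a}\|g\|^2\Big\}.$$
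*Then $f$ is continuous, each $f(x,\cdot)$ has a Lipschitz gradient, and Assumption A holds on $C=\mathcal H$ with solution $x^*$. Moreover,*
$$S_{\rho'}(x)=x-\rho'B(x-x^*)\qquad\text{for all }\rho'\ge\rho.$$

*Proof* Continuity is clear. Denote the maximum by $\psi_x(y-x)$. The function $\psi_x$ is convex and differentiable, and $\nabla\psi_x(h)$ is the projection of $ah$ onto the segment $[0,g]$. Hence $\nabla\psi_x$ is $a$-Lipschitz, $\nabla\psi_x(0)=0$, and $0\le\psi_x(h)\le a\|h\|^2/2$.

The first inequality in (5) now gives (2). Furthermore,
$$f(x,z)-f(x,y)-f(y,z)\le(\|A\|+a)\|x-y\|\|y-z\|+\tfrac a2\|y-z\|^2,$$
so the second inequality in (5) gives (3). Since $f(x^*,\cdot)=0$, the point $x^*$ solves (P).

Finally, let $h=-\rho'Be$. By (6), $\langle ah,g\rangle\ge\|g\|^2$, so $\nabla\psi_x(h)=g$. The gradient of $f(x,\cdot)$ at $x+h$ is therefore $Ae+g=Be=-h/\rho'$. This is the optimality condition in (1). □

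*Proof of the lower bound in Theorem 2.1* Let $\mathcal H=\ell^2(\mathbb Z)$ and $u^0=0$. For a small constant $c_1\in(0,1)$, set
$$s=\frac1\gamma+2\delta,\qquad a=c_1\delta,\qquad \ell=2\sqrt{L_1(L_2-a/2)}-a,$$
$$R=\frac{a\rho\delta^2}{4},\qquad q=1-2R^{-1/s}.$$
For large $\rho$ we have $s<1$ and $1/2\le q<1$. Let $\phi=\arg(1-q\zeta)\in(-\pi/2,\pi/2)$. Define $A$ and $B$ as multiplication of the transform by
$$A(\zeta)=\ell e^{i(1-s+\delta)\phi},$$
$$B(\zeta)=\frac{\ell\delta}{2^{1+s}}(1-q\zeta)(1-q\bar\zeta)^{s-1}=\frac{\ell\delta}2\Big(\frac{|1-q\zeta|}2\Big)^se^{i(2-s)\phi}.$$
Both symbols commute with complex conjugation, so both operators are real.

We first check (5). Its second inequality holds because $\|A\|=\ell$. Since $\ell=L-O(a)$ and $\vartheta<\pi/2$, for large $\rho$ we have
$$\operatorname{Re}A(\zeta)\ge\ell\sin(\vartheta+\pi\delta/2)\ge\tau+J\delta-O(a).$$
This is at least $\tau+a$ if $c_1$ is small enough.

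Next we check (6). The arguments of the two symbols differ by $(1-\delta)\phi$, whose cosine is at least $\sin(\pi\delta/2)\ge\delta$. Also,
$$\frac{\ell\delta}{2R}\le|B(\zeta)|\le\frac{\ell\delta}2.$$
Hence, at every point of the circle, $|A-B|^2\le\ell^2$ and
$$a\rho\operatorname{Re}\big((A-B)\bar B\big)\ge a\rho\,\frac{\ell\delta}2|B|\ge\frac{a\rho\ell^2\delta^2}{4R}=\ell^2.$$
Parseval's identity gives (6).

Apply Lemma 3.1 with the point $x^*$ whose transform is $\zeta/(1-q\zeta)$. Let $\mathcal H_k$ consist of the sequences that vanish at all indices greater than $k$. The expansion of $(1-q\bar\zeta)^{s-1}$ contains no positive power of $\zeta$. Therefore $B\mathcal H_k\subset\mathcal H_{k+1}$ and $Bx^*\in\mathcal H_1$. For $k\ge0$ and $\rho'\ge\rho$, we thus have

$$S_{\rho'}(\mathcal H_k)\subset\mathcal H_{k+1},\qquad\operatorname{dist}(x^*,\mathcal H_k)=q^k\|x^*\|.\tag{7}$$

For an orthogonal operator $U$, the bifunction $f_U(x,y)=f(U^{-1}x,U^{-1}y)$ satisfies Assumption A with solution $Ux^*$. Given a $\rho$-method making $N$ calls, we construct orthogonal operators $U_0=\mathrm{Id},U_1,\dots,U_N$ with the following property: the first $k$ answers are the same for all $f_U$ such that $U=U_k$ on $\mathcal H_{3k}$.

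Suppose that $U_k$ has been constructed. The next call $(x,y,\rho')$ is then determined. Modify $U_k$ on $\mathcal H_{3k}^\perp$ to obtain an orthogonal $U_{k+1}$ with $x,y\in U_{k+1}\mathcal H_{3k+2}$. By (7), the answer is the same for every $U$ that agrees with $U_{k+1}$ on $\mathcal H_{3k+3}$. This completes the induction.

One more modification gives an operator $U$ for which the output $u$ lies in $U\mathcal H_{3N+1}$. By (7),
$$\|u-Ux^*\|\ge q^{3N+1}\|u^0-Ux^*\|.$$
Since $\ln(1/q)\le2(1-q)$, success requires $3N+1\ge\frac14R^{1/s}\ln(1/\varepsilon)$. Finally, $1/s\ge\gamma-2\gamma^2\delta$ and $1\le R\le\rho$, so
$$R^{1/s}\ge e^{-2\gamma^2}R^\gamma=e^{-2\gamma^2}(c_1\rho\delta^3/4)^\gamma.$$
This proves the first inequality in (4). □

## 4 Circulation under the Lipschitz-Type Condition

To match the exponent $\gamma$, we need a bound, with the exact constant, on sums of values of $f$ along closed paths. Since $f$ need not be differentiable or even continuous in its first variable, we argue with finite sums. Put $K:=L_1+L_2$.

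**Lemma 4.1** *Under Assumption A, there is an antisymmetric function $I:C\times C\to\mathbb R$ such that*
$$|I(x,y)-f(x,y)|\le15K\|x-y\|^2$$
*and, for every triangle with vertices $x,y,z\in C$,*

$$I(x,y)+I(y,z)+I(z,x)\ge-2J\cdot\operatorname{area}(x,y,z).\tag{8}$$

*Proof* Write $f=\omega-\sigma/2$, where
$$\omega(x,y)=\tfrac12[f(x,y)-f(y,x)],\qquad\sigma(x,y)=-f(x,y)-f(y,x).$$
By (2) and (3), $\tau\|x-y\|^2\le\sigma(x,y)\le K\|x-y\|^2$. With $\Delta(x,y,z)=\omega(x,y)+\omega(y,z)+\omega(z,x)$, condition (3) reads

$$\Delta(x,y,z)\ge\tfrac12[\sigma(x,y)+\sigma(y,z)-\sigma(x,z)]-L_1\|x-y\|^2-L_2\|y-z\|^2.\tag{9}$$

Since $\Delta$ is alternating, it follows that $|\Delta(x,y,z)|\le2K\operatorname{diam}\{x,y,z\}^2$.

*Construction of $I$.* Partition a segment $[x,y]$ of length $r$ into $k\ge2$ pieces, and sum $\omega$ over the pieces. Some interior point has neighbors at distance at most $2r/(k-1)$ from each other. Deleting it changes the sum by at most $8Kr^2/(k-1)^2$. Repeating this, we find that the sum differs from $\omega(x,y)$ by at most $14Kr^2$.

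Applied to each piece, this estimate shows that refining a partition changes its sum by at most $14Kr$ times its mesh. The sums therefore have a limit $I(x,y)$ as the mesh tends to zero. This limit is antisymmetric, additive along segments, and within $14Kr^2$ of $\omega(x,y)$. The first assertion follows, and so does (8) for collinear points.

*A lattice inequality.* Let $\mathcal T$ be a nondegenerate triangle with vertices $x,y,z$ and area $|\mathcal T|$. Identify its plane isometrically with $\mathbb C$ so that the vertices are in counterclockwise order. For a convex polygon $P\subset\mathcal T$, let $\Gamma(P)$ be the sum of $I$ over its counterclockwise edges. Then $\Gamma$ is additive under dissection, and $\Gamma(P)=O(\operatorname{diam}(P)^2)$ when $P$ has at most seven vertices.

Let $\mathbb G=\mathbb Z+i\mathbb Z$. For $h\in\mathbb G\setminus\{0\}$, consider
$$\frac1{|\mathcal T||h|^2}\sum_{p\in\epsilon\mathbb G:\ p,\,p+\epsilon h\in\mathcal T}\sigma(p,p+\epsilon h).$$
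By a diagonal argument, there is a sequence $\epsilon\to0$ along which this quantity has a limit $\mu(h)\in[\tau,K]$ for every $h$.

Fix $a,b\in\mathbb G$ with $D:=\operatorname{Im}(\bar ab)>0$. In this paragraph, implied constants may also depend on $a,b,\mathcal T$. The parallelograms $P_p$ with vertices
$$p,\quad p+\epsilon a,\quad p+\epsilon(a+b),\quad p+\epsilon b\qquad(p\in\epsilon\mathbb G)$$
form $D$ tilings of the plane. Only $O(1/\epsilon)$ of them meet the boundary of $\mathcal T$, so
$$D\,\Gamma(\mathcal T)=\sum_{P_p\subset\mathcal T}\Gamma(P_p)+O(\epsilon).$$
All but $O(1/\epsilon)$ edges cancel in this sum, so replacing $I$ by $\omega$ changes it by $O(\epsilon)$. The sum of $\omega$ around $P_p$ equals
$$\Delta\big(p,\,p+\epsilon a,\,p+\epsilon(a+b)\big)+\Delta\big(p+\epsilon(a+b),\,p+\epsilon b,\,p\big).$$
Applying (9) to both terms and passing to the limit, we get

$$\operatorname{Im}(\bar ab)\frac{\Gamma(\mathcal T)}{|\mathcal T|}\ge\mu(a)|a|^2+\mu(b)|b|^2-\mu(a+b)|a+b|^2-2L_1|a|^2-2L_2|b|^2.\tag{10}$$

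*Averaging over rotations and scales.* Apply (10) to the pair $(ha,hb)$ and divide by $|h|^2$. Then average over
$$h=a^{j_1}b^{j_2}(a+b)^{j_3},\qquad 0\le j_1,j_2,j_3<n.$$
The averages of $\mu(ha)$, $\mu(hb)$ and $\mu(h(a+b))$ each differ by at most $K/n$ from the average of $\mu(h)$, which is at least $\tau$. If $\operatorname{Re}(\bar ab)<0$, letting $n\to\infty$ gives
$$\operatorname{Im}(\bar ab)\frac{\Gamma(\mathcal T)}{|\mathcal T|}\ge-2\tau\operatorname{Re}(\bar ab)-2L_1|a|^2-2L_2|b|^2.$$
By homogeneity and density, this holds for all complex $a,b$ with $\operatorname{Re}(\bar ab)<0<\operatorname{Im}(\bar ab)$. Choose $a=\sqrt{L_2}$ and $b=i\sqrt{L_1}\,e^{i\vartheta}$. Then
$$\frac J2\,\frac{\Gamma(\mathcal T)}{|\mathcal T|}\ge\tau^2-L^2=-J^2,$$
which is (8). □

For a square-summable sequence $v$ in $\mathcal H$, define
$$E(v):=\oint(J\xi+c_2\xi^2)\|\hat v\|^2,\qquad c_2:=J+15K.$$

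**Lemma 4.2** *Under Assumption A, let $p^0,\dots,p^n\in C$. Put $v^t=p^t-x^*$ for $0\le t\le n$, and $v^t=0$ otherwise. Then*
$$\sum_{t=0}^{n-1}f(p^t,p^{t+1})\ge-f(x^*,p^0)-E(v).$$

*Proof* Set $p^t=x^*$ for $t<0$ and for $t>n$. Let $(v^{t,k})$, with $t\in\mathbb Z$ and $k\ge0$, be any finitely supported array with $v^{t,0}=v^t$. To the grid point $(t,k)$ attach the projection of $x^*+v^{t,k}$ onto $C$.

Cut each grid square along a diagonal, and add (8) over the resulting triangles. All edges outside the row $k=0$ cancel. A triangle with two sides of lengths $r,r'$ has area at most $(r^2+r'^2)/4$. Each grid edge belongs to at most two squares, and the projection is nonexpansive. Hence
$$\sum_tI(p^t,p^{t+1})\ge-J\sum_{t,k}\big(\|v^{t+1,k}-v^{t,k}\|^2+\|v^{t,k+1}-v^{t,k}\|^2\big).$$
By truncation, this extends to all square-summable arrays with $v^{t,0}=v^t$.

Take the array whose $k$th row has transform $\chi^k\hat v$, where $\chi=r/(1+\xi)$ and $0<r<1$. The double sum equals
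$$\oint\Big(\frac{\xi^2}{1-\chi^2}+\frac{1-\chi}{1+\chi}\Big)\|\hat v\|^2.$$
As $r\uparrow1$, the bracket converges boundedly to $\xi(2+2\xi+\xi^2)/(2+\xi)\le\xi+\xi^2$. Replacing $I$ by $f$ costs at most $15K\oint\xi^2\|\hat v\|^2$. Thus
$$f(x^*,p^0)+\sum_{t=0}^{n-1}f(p^t,p^{t+1})+f(p^n,x^*)\ge-E(v).$$
Since $f(p^n,x^*)\le-f(x^*,p^n)\le0$, the lemma follows. □

## 5 A Linearly Convergent Algorithm with Long Memory

We now give $s$ and $q$ new values. Set
$$s=\frac1\gamma-\delta,\qquad\Lambda=(\ln\rho)^{2\gamma/(\gamma-1)},\qquad w=\rho\Lambda,$$
$$q=1-(8w)^{-1/s},\qquad\eta=\frac1{w-1/8},\qquad T=\Big\lceil\frac{\Lambda^2}{1-q}\Big\rceil.$$
Put $Z(\zeta)=w(1-q\zeta)^s$, and define weights $\lambda_j$ by

$$\sum_{j\ge0}\lambda_j\zeta^{j+1}=\eta\,(w-Z(\zeta)).\tag{11}$$

The binomial series and the beta integral give

$$\lambda_j=\eta w\,\frac{\sin\pi s}{\pi}\,q^{j+1}\int_0^1r^{j-s}(1-r)^s\,dr>0.\tag{12}$$

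The weights sum to 1 because $Z(1)=1/8$. For large $\rho$, we also have $\lambda_0=\eta wsq\ge\eta$.

**Algorithm B** (Large Regularization Parameter)

*Initialization.* Given $u^0\in C$, compute $u^1=S_\rho(u^0)$.

*Stage $k$, $k=1,2,\dots$*

Step 1. Set $x^t=u^k$ for all $t\le0$. For $t=0,\dots,T-1$, compute

$$y^t=S_\rho(x^t),\qquad x^{t+1}=\sum_{j\ge0}\lambda_jx^{t-j}+\eta(y^t-x^t).\tag{13}$$

Step 2. Set $u^{k+1}=\frac1T\sum_{t=0}^{T-1}x^t$.

Each iterate is a convex combination of finitely many points of $C$. We measure progress by the convex function
$$V(x):=f(x^*,x)+\tfrac\tau4\|x-x^*\|^2\ \ge\ \tfrac\tau4\|x-x^*\|^2.$$

**Theorem 5.1** *Under Assumption A and for large $\rho$, Algorithm B satisfies $V(u^{k+1})\le V(u^k)/2$ for all $k\ge1$.*

*Proof* Fix a stage. For the analysis only, continue the recursion for $x^{t+1}$ in (13) to all $t\ge T$, taking $y^t=x^*$. Put $e^t=x^t-x^*$ and $d^t=y^t-x^t$. For every $t\ge0$, the point $y^t$ is at least as good as $x^*$ in problem (1) at $x^t$. By (2) and $\rho\tau\ge1$, this gives

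$$f(x^t,y^t)\le-f(x^*,x^t)-\frac\tau2\|e^t\|^2-\frac1{2\rho}\|d^t\|^2.\tag{14}$$

Let $m=\sum_jj\lambda_j$. Differentiating (11) at $\zeta=1$ gives
$$M:=\frac{1+m}\eta=wsq(1-q)^{s-1}\le\frac1{1-q}.$$
For $t\ge T$, the vector $e^{t+1}$ is a nonnegative combination of earlier errors with total weight $1-\eta$. Therefore
$$\sum_{t=T+1}^n\|e^t\|\le(1-\eta)\sum_{t=0}^n\|e^t\|+m\|e^0\|,$$
and $(e^t)_{t\ge0}$ is summable. From now on, transforms and sequence norms involve only the indices $t\ge0$.

*An energy inequality.* Substituting $\theta=1-qr$ in (12), we obtain a positive measure $\nu$ on $[1-q,1]$ such that
$$\lambda_j=\int\theta(1-\theta)^{j-1}d\nu(\theta)\qquad(j\ge1).$$
Its mass is $1-\lambda_0$, and $\int\theta^{-1}d\nu=m$. Define the moving averages
$$p_\theta^0=x^0,\qquad p_\theta^{t+1}=(1-\theta)p_\theta^t+\theta x^t,$$
and put $v_\theta^t=p_\theta^t-x^*$ and $h_\theta^t=x^t-p_\theta^t$. Then (13) becomes

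$$x^{t+1}=(\lambda_0-\eta)x^t+\eta y^t+\int p_\theta^t\,d\nu.\tag{15}$$

By Jensen's inequality,

$$f(x^t,x^{t+1})\le\eta f(x^t,y^t)+\int f(x^t,p_\theta^t)\,d\nu.\tag{16}$$

By (2) and the convexity of $f(p_\theta^t,\cdot)$,
$$f(x^t,p_\theta^t)\le-f(p_\theta^t,x^t)-\tau\|h_\theta^t\|^2\le-\frac1\theta f(p_\theta^t,p_\theta^{t+1})-\tau\|h_\theta^t\|^2.$$
For each $\theta$, sum this over $t<n$ and apply Lemma 4.2 to the path $p_\theta$. Insert the result and (14) into the sum of (16), and apply Lemma 4.2 to the path $x$. The norms $\|v_\theta\|_2$ are bounded for $\theta\in[1-q,1]$, so we may let $n\to\infty$ by dominated convergence. After division by $\eta$, we obtain

$$\begin{aligned}&\sum_{t\ge0}f(x^*,x^t)+\frac\tau2\|e\|_2^2+\frac{\|d\|_2^2}{2\rho}+\frac\tau\eta\int\|h_\theta\|_2^2\,d\nu\\&\qquad\le Mf(x^*,x^0)+\frac{E(e)}\eta+\frac1\eta\int\frac{E(v_\theta)}\theta\,d\nu.\end{aligned}\tag{17}$$

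*Passing to transforms.* Put
$$g_\theta=1-(1-\theta)\zeta,\qquad H_\theta=\frac{1-\zeta}{g_\theta},\qquad G=\frac1\eta\int H_\theta\,d\nu.$$
Since $\int H_\theta\,d\nu=\sum_j\lambda_j(1-\zeta^j)$, identity (11) gives

$$G=Z-\tfrac18+(1-\bar\zeta)(w-Z),\qquad|w-Z|\le w.\tag{18}$$

By (15), $\eta d^t=x^{t+1}-x^t+\int h_\theta^t\,d\nu$. Together with the recursion for $p_\theta$, this yields
$$\hat v_\theta=\frac{\theta\zeta}{g_\theta}\hat e+\frac{e^0}{g_\theta},\qquad\hat h_\theta=H_\theta\hat e-\frac{e^0}{g_\theta},$$
$$\hat d=\bar\zeta\Big(Z-\frac18\Big)\hat e-\frac1\eta\Big(\bar\zeta+\int\frac{d\nu}{g_\theta}\Big)e^0.$$
We have $|g_\theta|\ge\max\{\theta,\xi/2\}$. The coefficients of $e^0$ satisfy
$$\oint\frac1{|g_\theta|^2}\le\frac1\theta,\qquad\oint\frac\xi{|g_\theta|^2}=O\Big(\ln\frac2\theta\Big)=O(\ln\rho),\qquad\oint\Big|\bar\zeta+\int\frac{d\nu}{g_\theta}\Big|^2\le2(1+m).$$

To separate the terms containing $e^0$, we use
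$$(1-\alpha)\|a\|^2-\alpha^{-1}\|b\|^2\le\|a+b\|^2\le(1+\alpha)\|a\|^2+(1+\alpha^{-1})\|b\|^2,$$
with $\alpha=1/2$ for $d$, and with $\alpha=\delta/4$ for $h_\theta$ and $v_\theta$. Their contributions to (17) are $M\|e^0\|^2$ times $O(\Lambda)$, $O(\ln\rho)$ and $O(\ln^2\rho)$, respectively. Since $\Lambda\ge\ln^2\rho$, it follows that

$$\sum_{t\ge0}f(x^*,x^t)+\oint Q\|\hat e\|^2\le c\,\Lambda M\,V(x^0),\tag{19}$$

where
$$\begin{aligned}Q={}&\frac\tau2+\frac{|Z-1/8|^2}{4\rho}+\Big(1-\frac\delta4\Big)\frac\tau\eta\int|H_\theta|^2d\nu\\&-\frac{J\xi+c_2\xi^2}\eta\Big[1+\Big(1+\frac\delta4\Big)\int\frac\theta{|g_\theta|^2}\,d\nu\Big].\end{aligned}$$

*Positivity of $Q$.* From
$$H_\theta=\frac{(1-\theta)\xi^2+\theta(1-\zeta)}{|g_\theta|^2}$$
we see that $\operatorname{Re}H_\theta\le|H_\theta|^2$. We also see that $\operatorname{Im}H_\theta=-\theta\operatorname{Im}\zeta/|g_\theta|^2$ has a sign independent of $\theta$. Moreover, $\xi\le|\operatorname{Im}\zeta|+\xi^2/2$ and $\theta\xi^2/|g_\theta|^2\le2\xi$. Hence
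$$Q\ge\frac\tau2+\frac{|Z-1/8|^2}{4\rho}+\Big(1-\frac\delta4\Big)\tau\operatorname{Re}G-\Big(1+\frac\delta4\Big)J|\operatorname{Im}G|-O(w\xi).$$

The choice of $s$ ensures that $|\arg Z|\le s\pi/2=\vartheta-\pi\delta/2$. Therefore
$$\tau\operatorname{Re}Z-J|\operatorname{Im}Z|=L|Z|\sin(\vartheta-|\arg Z|)\ge L\delta|Z|.$$
Using (18), $\tau+J\le2L$ and $|Z-1/8|^2\ge|Z|^2/2-1/64$, we conclude that
$$Q\ge\frac\tau4+\frac{L\delta}2|Z|+\frac{|Z|^2}{8\rho}-c_3w\xi.$$

Put $r=\xi/2\in[0,1]$, so that $|Z|\ge wr^s$. If $r^{1-s}\le L\delta/(4c_3)$, then $L\delta|Z|/2\ge c_3w\xi$. Otherwise $r\ge c\Lambda^{-1/2}$, because $1/(1-s)\le\gamma/(\gamma-1)$. In that case, for large $\rho$,
$$\frac{|Z|^2}{8\rho}\ge\frac{w\Lambda r^2}8\ge c_3w\xi.$$
Thus $Q\ge\tau/4$ on the whole circle.

Now (19) gives $\sum_tV(x^t)\le c\Lambda V(x^0)/(1-q)$. By convexity of $V$ and the choice of $T$, we get $V(u^{k+1})\le cV(u^k)/\Lambda\le V(u^k)/2$ for large $\rho$. □

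It remains to control the initialization.

**Lemma 5.1** *Under Assumption A and for large $\rho$,*
$$\|u^1-u^0\|^2+V(u^1)=O(\rho^2)\,\|u^0-x^*\|^2.$$

*Proof* Put $e=u^0-x^*$ and $d=u^1-u^0$. For $0<t\le1$, let $z=x^*+t(u^1-x^*)$, so that $z-u^0=td-(1-t)e$. By (3), (2), convexity and (1),
$$\begin{aligned}0\le f(x^*,z)&\le f(u^0,z)-f(u^0,x^*)+L_1\|e\|^2+L_2\|z-u^0\|^2\\&\le\frac t{2\rho}\big(\|e\|^2-\|d\|^2\big)+(L_1+2L_2)\|e\|^2+2L_2t^2\|d\|^2.\end{aligned}$$
The choice $t=1/(8\rho L_2)$ gives $\|d\|^2=O(\rho^2)\|e\|^2$. The choice $t=1$ then gives the same bound for $f(x^*,u^1)$. □

*Proof of the upper bound in Theorem 2.1* Run $k=\lceil\log_2(\rho^3/\varepsilon^2)\rceil$ stages. By Theorem 5.1 and Lemma 5.1, $\|u^{k+1}-x^*\|\le\varepsilon\|u^0-x^*\|$ for large $\rho$. The algorithm makes $1+kT$ calls.

Since $1/s\le\gamma+2\gamma^2\delta$ and $\ln(8w)=O(\ln\rho)$, we have $1/(1-q)=O(w^\gamma)$. Hence $T=O(\rho^\gamma\Lambda^{\gamma+2})$, while $k=O(\ln\rho\,\ln(1/\varepsilon))$. This proves (4) with $\gamma'=1+2\gamma(\gamma+2)/(\gamma-1)$. □

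## 6 Comparison with Variational Inequalities

Consider the mixed variational inequality given by
$$f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x),$$
where $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, and $F$ is $\tau$-strongly monotone and $L$-Lipschitz. Then (2) and (3) hold with the same constants as above. The following quantitative form of Fukushima's descent argument [6] is included for comparison.

**Proposition 6.1** *For such a bifunction and large $\rho$, put $\alpha=\tau/(\rho L^2)$. Started at $S_\rho(u^0)$, the iteration $x^+=x+\alpha(S_\rho(x)-x)$ reaches an error of at most $\varepsilon\|u^0-x^*\|$ in $O(\rho\ln(\rho/\varepsilon))$ steps, for $0<\varepsilon\le1/2$.*

*Proof* Consider the gap function
$$h(x)=\max_{z\in C}\Big\{-f(x,z)-\frac1{2\rho}\|z-x\|^2\Big\}.$$
Taking $z=x^*$ shows that $h(x)\ge\tau\|x-x^*\|^2/2$.

Put $y=S_\rho(x)$, $d=y-x$ and $g=F(x^+)-F(x)$. For $z\in C$ and $v=z-y$, the optimality of $y$ gives

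$$\varphi(y)-\varphi(z)\le\langle F(x)+d/\rho,v\rangle.\tag{20}$$

Together with the convexity of $\varphi$, this yields
$$-f(x^+,z)\le-(1-\alpha)\big[f(x,y)+\langle g,d\rangle\big]+\langle d/\rho-g,v\rangle.$$
Subtract $\|(1-\alpha)d+v\|^2/(2\rho)$ and maximize over $v\in\mathcal H$. We obtain
$$\begin{aligned}h(x^+)&\le(1-\alpha)h(x)+\frac\alpha{2\rho}\|d\|^2-\langle g,d\rangle+\frac\rho2\|g\|^2\\&\le(1-\alpha)h(x)+\alpha\Big(\frac1{2\rho}-\tau+\frac{\alpha\rho L^2}2\Big)\|d\|^2\le(1-\alpha)h(x).\end{aligned}$$
Inequality (20) also gives $h(y)\le\frac\rho2(L+1/\rho)^2\|d\|^2$. By Lemma 5.1, $h(S_\rho(u^0))=O(\rho^3)\|u^0-x^*\|^2$, and the claim follows. □

**Remark 6.1** The exponent of $\rho$ is thus at most 1 for these variational inequalities, and equals $\gamma\ge L/\tau$ for Ky Fan inequalities with the same constants. Theorem 2.1 places no condition on $L_1/\tau$, so this gap also occurs under the hypothesis $L_1<\tau$ of [4]. The theorem does not determine the exact power of $\ln\rho$, the complexity of randomized methods, or the behavior when $\rho$ and $L/\tau$ grow together.

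## References

1. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
3. Mastroeni, G.: On auxiliary principle for equilibrium problems. In: Equilibrium Problems and Variational Models, pp. 289–298. Kluwer, Dordrecht (2003)
4. Muu, L.D., Quoc, T.D.: Regularization algorithms for solving monotone Ky Fan inequalities with application to a Nash-Cournot equilibrium model. J. Optim. Theory Appl. **142**, 185–204 (2009)
5. Muu, L.D., Le, X.T.: On fixed point approach to equilibrium problem. arXiv:2104.13283 (2021)
6. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)
7. Hough, M.: Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104 (2026)
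8. Mastroeni, G.: Gap functions for equilibrium problems. J. Glob. Optim. **27**, 411–426 (2003)
9. Bigi, G., Passacantando, M.: Twelve monotonicity conditions arising from algorithms for equilibrium problems. Optim. Methods Softw. **30**, 323–337 (2015)
10. Quoc, T.D., Muu, L.D., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
11. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)
12. Ibrahim, A., Azizian, W., Gidel, G., Mitliagkas, I.: Linear lower bounds and conditioning of differentiable games. arXiv:1906.07300 (2019)
13. Vasin, A., Gasnikov, A.: Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643 (2026)
14. Young, L.C.: An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. **67**, 251–282 (1936)
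15. Douglas, J.: Solution of the problem of Plateau. Trans. Am. Math. Soc. **33**, 263–321 (1931)
16. Lubich, C.: Discretized fractional calculus. SIAM J. Math. Anal. **17**, 704–719 (1986)
17. Matignon, D.: Stability results for fractional differential equations with applications to control processing. In: Computational Engineering in Systems Applications, vol. 2, pp. 963–968. Lille (1996)
18. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
19. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
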